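# The core filter: worst-layer FDR control for grouped hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When hypotheses can be grouped in several ways, the p-filter of Barber and Ramdas returns one set of discoveries whose false discovery rate (FDR) is at most $\alpha$ in each of $M$ partitions, or "layers". This bounds the largest of $M$ expectations. A scientist who inspects the layers before deciding which to report needs to bound the expectation of the largest false discovery proportion, which we call the *worst-layer FDR*. For independent p-values and equal group sizes within each layer, we find the p-filter's worst case, with the sharp constant as $\alpha\to0$, uniformly in $M$. It is $M\alpha$ for fixed $M$, levels off near $\alpha\log(1/\alpha)$, and then grows as $\alpha\log\log M$.

The entire excess is caused by groups that pass the filter on the strength of p-values that the filter itself discards. We introduce the *core filter*, which removes such groups. Under independence it controls the worst-layer FDR at level $\alpha$ in finite samples, for any number of arbitrary partitions, with no correction to $\alpha$. We also give versions that are valid under positive dependence.

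## 1 Introduction

Large studies can often be summarized at more than one resolution. In an imaging experiment with a hypothesis for each voxel and time point, the findings may be reported as voxels, anatomical regions or time windows. The p-filter [1] finds a single list of discoveries whose false discovery proportion (FDP) in layer $m$ satisfies

$$\max_m\ \mathbb E[\mathrm{FDP}_m]\le\alpha .$$

The summary that gets emphasized, however, is often the one that turned out to tell the clearest story. To cover every way of making this choice, we need

$$\mathbb E\big[\max_m \mathrm{FDP}_m\big]\le\alpha. \tag{1}$$

Running the p-filter at level $\alpha/M$ achieves (1), but is costly even for three layers. We ask how far the p-filter is from (1), and whether any reduction in level is needed.

For fixed $M$, the p-filter can lose the full factor $M$. Nevertheless, no reduction is needed for independent p-values. It suffices to run the p-filter, replace every unrejected p-value by $1$, and repeat until nothing changes.

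**Related work** The p-filter has been extended to weights and general group p-values [2], to knockoffs [3], and to e-values [4]. These multilayer guarantees take the expectation separately in each layer. For hierarchies, [5, 6] control weighted averages of within-group FDPs. The finest of these averages can dominate the coarser ones [6, Proposition 1], but they are different error rates from those in (1).

Suprema inside the expectation have been studied elsewhere. Su [7] bounds the FDR by $\alpha(1+\log(1/\alpha))$ for any set $S$ whose p-values are all at most $\alpha|S|/n$. That argument covers groups tested by their smallest p-value. Theorem 1 shows that the bound fails for Simes p-values. The e-closure principle [8] allows the loss to be chosen post hoc once suitable e-values have been supplied, and [9] gives confidence bounds for all sets at once.

Our control results use the self-consistency approach of [10], and the leave-one-out argument for simple or stable selection rules [5, 11, 12]. The new step is to make stability cover the choice of the worst layer. The harmonic sums in our upper bounds go back to [13, 14].

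**Outline** Section 2 sets up the problem, and Section 3 analyzes the p-filter. Section 4 presents the core filter, and Section 5 shows how to compute it. Section 6 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 The p-filter

Let $P\in[0,1]^n$ be the p-values, $\mathcal H^0$ the set of nulls, and $\pi_0=|\mathcal H^0|/n$. Layer $m$ is a prespecified partition of $[n]$ into $G_m$ groups, with target level $\alpha_m\in(0,1)$. It is *balanced* if its groups have equal size. A group is null if all its members are.

A set $S\subseteq[n]$ discovers the groups that it meets. Let $R_m(S)$ count these groups in layer $m$, and let $V_m(S)$ count the null ones among them. Then $\mathrm{FDP}_m=V_m/R_m$, with $0/0=0$ throughout. We write

$$X_i=nP_i,\qquad x_m(S)=\alpha_mR_m(S).$$

For $T\subseteq[n]$ and $x>0$, let

$$k(T,x)=\max\big\{k\ge0:\ |\{i\in T:X_i\le kx\}|\ge k\big\}.$$

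By maximality, exactly $k(T,x)$ members of $T$ have $X_i\le k(T,x)\,x$. We call them the *witnesses*. We say that $T$ *passes at* $x$ if $k(T,x)\ge1$, that is, if its Simes p-value [15] is at most $x|T|/n$. Consider the condition

$$\text{for every } m,\text{ every group } A \text{ of layer } m \text{ that meets } S \text{ passes at } x_m(S). \tag{P}$$

It is preserved by taking unions and by lowering p-values. Hence there is a largest set $\widehat S^{\rm p}$ satisfying (P). This set is *monotone*, meaning that it can only grow when p-values are lowered.

For balanced layers, $\widehat S^{\rm p}$ is the output of the p-filter. Indeed, that output satisfies (P). Conversely, if $S$ satisfies (P), the Simes thresholds $x_m(S)/G_m$ select a superset of $S$. They are therefore admissible, and lie below the p-filter's thresholds by [1, Theorem 3].

For unbalanced layers we keep (P) as the definition, which amounts to weighting groups by size as in [2]. Some weighting is needed. With $M$ independent uniform nulls and one signal with p-value zero, let layer $m$ separate the $m$th null from everything else. The unweighted p-filter then has worst-layer FDR $(1-(1-\alpha)^M)/2$.

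### 2.2 Dependence assumptions

Null p-values are always assumed to satisfy $\mathbb P\{P_i\le t\}\le t$. By *independence* we mean that each null $P_i$ is independent of the vector $P_{-i}$ of the others. By *PRDS* we mean, as in [1], that $t\mapsto\mathbb P\{P\in D\mid P_i\le t\}$ is nondecreasing for each null $i$ and each nondecreasing set $D$.

Under PRDS, [1, Corollary 1] states that for every null $i$ and every coordinatewise nonincreasing $f\ge0$,

$$\mathbb E\left[\frac{\mathbf 1\{X_i\le f(P)\}}{f(P)}\right]\le\frac1n. \tag{2}$$

### 2.3 A discovered group may lose its evidence

Take a $10\times10$ grid, with rows and columns as layers and $\alpha=0.1$. Let the first four entries of row 1 have p-value $0$, let $P_{5,7}=0.004$, and let all other p-values be $1$.

Column 7 passes at $5\alpha$, but row 5 fails at $2\alpha$. The p-filter therefore discards entry $(5,7)$. It still discovers column 7, by rejecting entry $(1,7)$.

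We call a discovered group $A$ of layer $m$ *supported* if $A\cap S$ passes at $x_m(S)$. Here column 7 is unsupported.

## 3 The worst-layer FDR of the p-filter

In this section all layers have the same level $\alpha$.

### 3.1 Independent p-values

Let $\Gamma(\alpha,M)$ be the supremum of $\mathbb E[\max_m\mathrm{FDP}_m(\widehat S^{\rm p})]$ over all $n$, all choices of $M$ balanced layers, and all distributions satisfying independence. Define

$$\ell=\log\frac1\alpha,\qquad L=M\big(1-\alpha^{1/M}\big),\qquad\lambda=\log\Big(1+\frac{\log M}{\ell}\Big).$$

**Theorem 1.** *For $\alpha\le e^{-2}$ and all $M$, we have $\Gamma(\alpha,M)\le\alpha(L+\lambda+30)$. As $\alpha\to0$, uniformly in $M\ge1$,*

$$\Gamma(\alpha,M)=(1+o(1))\min\{1,\ \alpha(L+\lambda)\}.$$

The lower bound uses a factorial design, with one layer per factor, uniform nulls, and signals that fill a box.

The term $L$ arises because layers with different numbers of discoveries test the smallest null p-value at different thresholds. It tends to $M$ when $M$ is fixed, and never exceeds $\ell$. The term $\lambda$ is specific to the Simes test. Among very many layers, one will happen to pack the moderately small nulls into groups that each just pass.

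### 3.2 Positively dependent p-values

Let $H_M=1+\frac12+\dots+\frac1M$.

**Theorem 2.** *(a) Under PRDS, for any $M$ layers and any $\gamma\in(0,1]$,*

$$\mathbb P\big\{\max_m\mathrm{FDP}_m(\widehat S^{\rm p})\ge\gamma\big\}\le\alpha H_M/\gamma .$$

*If $\alpha H_M\le1$, the worst-layer FDR is thus at most $\alpha H_M\big(1+\log\frac1{\alpha H_M}\big)$.*

*(b) For every $\alpha\in(0,1)$, there are PRDS p-values and $M\le e^{200/\alpha^2}$ balanced layers such that $\max_m\mathrm{FDP}_m(\widehat S^{\rm p})\ge5/6$ with probability at least $1/2$.*

Raising the worst-layer FDR to $1/3$ therefore takes a number of layers that is doubly exponential in $1/\alpha$ under independence. Under PRDS it takes between $e^{c/\alpha}$ and $e^{200/\alpha^2}$ layers, for small $\alpha$ and a constant $c>0$.

## 4 Worst-layer FDR control

We now require every discovered group to be supported:

$$\text{for every } m \text{ and every group } A \text{ of layer } m \text{ that meets } S,\quad A\cap S \text{ passes at } x_m(S). \tag{C}$$

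Like (P), this condition is preserved by taking unions and by lowering p-values. The *core filter* returns the largest set $\widehat S^{\rm c}$ satisfying (C). With a single layer it agrees with the p-filter, so it includes the Simes test and the Benjamini–Hochberg (BH) procedure [16].

Our guarantee covers a stricter error measure. Let $\mathrm{FDP}^+_m(S)$ be the fraction of discovered groups $A$ with $A\cap S\subseteq\mathcal H^0$. This also counts a non-null group as an error when all its rejected members are null, so $\mathrm{FDP}^+_m\ge\mathrm{FDP}_m$.

**Theorem 3.** *Assume independence, and let the layers be arbitrary.*

*(a) The core filter satisfies*

$$\mathbb E\left[\max_m\frac{\mathrm{FDP}^+_m(\widehat S^{\rm c})}{\alpha_m}\right]\le\pi_0 .$$

*(b) For the p-filter at a common level $\alpha$, let $U_m$ be the fraction of discovered groups in layer $m$ that are unsupported. Then*

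$$\mathbb E\big[\max_m\mathrm{FDP}_m(\widehat S^{\rm p})\big]\le\alpha\pi_0+\mathbb E\big[\max_mU_m\big].$$

Part (b) attributes all of the excess in Theorem 1 to a quantity that can be read from the output. Both parts rest on the following lemma, in which $P^i$ denotes $P$ with $P_i$ replaced by $0$.

**Lemma 1.** *For either filter, $i\in\widehat S(P)$ implies $\widehat S(P^i)=\widehat S(P)$.*

The worst layer is determined by the output and by $\mathcal H^0$, so lowering a rejected p-value cannot change it. Condition (C) lets us charge every false group to rejected p-values.

### 4.1 Positive dependence

Under PRDS we would like to use (2), but the threshold of the worst layer is not a monotone function of $P$. For hierarchies, we can construct one monotone threshold per hypothesis that accounts for all layers at once.

**Theorem 4.** *Assume PRDS, and suppose that each layer $m\ge2$ refines layer $m-1$. Let $\widehat S$ be a monotone rule such that*

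- *every discovered group of layer 1 is supported, and*
- *every discovered group of layer $m\ge2$ contains some $i\in\widehat S$ with $X_i\le x_m(\widehat S)$.*

*Then $\mathbb E[\max_m\mathrm{FDP}_m(\widehat S)/\alpha_m]\le\pi_0$.*

This applies to the core filter in the basic setting of one grouping together with the singleton layer.

It also applies to a hierarchy of any depth, at a common level, if the p-filter is run with Bonferroni group p-values. That filter returns the largest $S$ such that each discovered group of layer $m$ contains some $i$ with $X_i\le x_m(S)$. Adding such an $i$ to $S$ preserves the condition, because its coarser groups already meet $S$ and its finer groups have thresholds at least as large. So $i\in S$, as Theorem 4 requires.

For non-nested layers, a more conservative rule is valid under PRDS. Let $A_m(i)$ be the group of $i$ in layer $m$, and take the largest $S$ such that

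$$X_i\le f_i:=\min_m\,x_m(S)\,|A_m(i)\cap S|\quad\text{for all } i\in S. \tag{3}$$

This imposes the within-group threshold of [5] in every layer, and it implies (C). Each $f_i$ is nonincreasing in $P$, and for every $m$,

$$\frac{\mathrm{FDP}^+_m}{\alpha_m}\le\sum_{i\in S\cap\mathcal H^0}\frac1{x_m|A_m(i)\cap S|}\le\sum_{i\in\mathcal H^0}\frac{\mathbf 1\{X_i\le f_i\}}{f_i}.$$

By (2), the bound of Theorem 3(a) holds for this rule.

### 4.2 Comments on power

We always have $\widehat S^{\rm c}\subseteq\widehat S^{\rm p}$, with equality exactly when the p-filter has no unsupported groups. Removing one group can trigger further removals, so the loss can be substantial. It is small when signals are spread evenly over the groups that contain them.

**Proposition 1.** *Let the level be $\alpha$ in all layers, and let the $n_1$ non-null p-values be i.i.d. with distribution function $F$. Suppose that in each layer other than the singleton layer, all non-null groups contain equally many signals, and at least $s$ of them, where $s\le n_1$. If $\epsilon\in(0,1)$ and*

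$$nt\le(1-\epsilon)\,\alpha\, n_1F(t),$$

*then with probability at least $1-Mn_1e^{-\epsilon^2sF(t)/2}$, the core filter rejects every signal with $P_i\le t$.*

For comparison, the population threshold of BH at level $\beta$ solves $nt=\beta(n_1F(t)+|\mathcal H^0|t)$. For $\beta=\alpha/(1+\alpha)$, this gives $nt\le\alpha n_1F(t)$. Up to the factor $1-\epsilon$, the core filter thus matches BH at level $\alpha/(1+\alpha)$, even with exponentially many layers. A p-filter at level $\alpha/M$ that includes the singleton layer rejects no more than BH at level $\alpha/M$.

## 5 Algorithm

The core filter is computed by peeling, like the $k$-core of a graph [17], from which we take its name.

> **Algorithm 1** The core filter
>
> **Input:** p-values, $M$ partitions, and levels $\alpha_1,\dots,\alpha_M$.
>
> **Initialize:** $S=[n]$.
>
> **While** some layer $m$ has a group $A$ such that $A\cap S$ is nonempty and does not pass at $x_m(S)$: set $S\leftarrow S\setminus A$.
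>
> **Output:** $S$.

**Theorem 5.** *For any order of deletions, Algorithm 1 returns $\widehat S^{\rm c}$ after at most $\min\{n,\sum_mG_m\}$ deletions. For balanced layers, the iterated p-filter described in Section 1 also returns $\widehat S^{\rm c}$.*

## 6 Conclusion

Choosing a layer after running the p-filter can inflate the FDR, by an amount that Theorem 1 determines. Under independence, requiring each discovered group to retain its own evidence removes the inflation with no change in level.

Two questions remain open under PRDS. The best factor in Theorem 2(a) has order between $\sqrt{\log M}$ and $\log M$. We also do not know whether the core filter itself is valid beyond the setting of Theorem 4. Our power comparison is theoretical, and we have not evaluated the method on data.

## A Proofs

Null p-values are almost surely positive, and we assume this throughout.

### A.1 Proof of Theorem 1: the finite-sample bound

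Write $x_m=x_m(\widehat S^{\rm p})$ and $N(u)=|\{i\in\mathcal H^0:X_i\le u\}|$. When the output is nonempty, $0<x_m\le\alpha G_m$ and $\mathrm{FDP}_m=\alpha V_m/x_m$.

Set $K=\lceil6+2\log M/\ell\rceil$, so that $\alpha^{K/2}\le\alpha^3/M$ and $H_K\le\lambda+3$. Call a discovered null group $A$ of layer $m$ *heavy* if $k(A,x_m)>K$, and *light* otherwise.

*Step 1: heavy groups.* Fix $x\le\alpha G_m$ and a null group $A$. Since $e\alpha\le\sqrt\alpha\le1/2$,

$$\mathbb P\{k(A,x)>K\}\le\sum_{k>K}\binom{n/G_m}{k}\Big(\frac{kx}n\Big)^k\le\sum_{k>K}\Big(\frac{ex}{G_m}\Big)^k\le\frac{\delta x}{G_m},\qquad\delta=\frac{2e\alpha^3}M .$$

If layer $m$ has $j>x_m$ heavy groups, then $j$ null groups have $k(A,x)>K$ at the deterministic value $x=\min\{j,\alpha G_m\}$. By independence, this has probability at most

$$\binom{G_m}j\Big(\frac{\delta j}{G_m}\Big)^j\le(e\delta)^j\le\Big(\frac{2\alpha^2}M\Big)^j.$$

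The sum over $j\ge1$ and $m$ is at most $\alpha$. Outside an event of probability $\alpha$, heavy groups therefore contribute at most $\alpha$ to every FDP. Their total contribution to the worst-layer FDR is at most $2\alpha$.

*Step 2: light groups.* Fix $m$ and write $x=x_m$. For $k\le K$, let $s_k$ be the total number of witnesses in the light groups that have at most $k$ witnesses. Then $s_k\le N(kx)$, and $s_k=1$ forces $N(x)\ge1$.

Put $w_k=1/(k(k+1))$ for $k<K$, and $w_K=1/K$. Since $\sum_{k\ge j}w_k=1/j$, the number of light groups is $\sum_kw_ks_k$. With $g(u)=N(u)\mathbf 1\{N(u)\ge2\}/u$, we obtain

$$\frac{\#\{\text{light groups}\}}x\le\frac{\mathbf 1\{N(x)\ge1\}}x+\sum_{k=1}^Kkw_k\,g(kx). \tag{4}$$

The weights $kw_k$ sum to $H_K$, and those with $k$ in any interval $(a,2a]$ sum to at most $2$. For every $x$, the last sum in (4) is therefore at most

$$H_K+2\sum_{j\in\mathbb Z}D_j,\qquad D_j=\sup_{2^j<u\le2^{j+1}}(g(u)-1)_+ .$$

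For $j<0$, we have $D_j\le2^{-j}N(2^{j+1})(N(2^{j+1})-1)$, so $\mathbb ED_j\le4\cdot2^j$.

For $j\ge0$, couple $N$ below the counting function $\widetilde N$ of $n$ independent uniforms on $[0,n]$. The process $\widetilde N(u)/u$ is a reverse martingale on $(0,n]$, with mean $1$ and variance at most $1/u$, and it is below $1$ for $u>n$. Doob's $L^2$ inequality gives $\mathbb ED_j\le2\cdot2^{-j/2}$. Hence $\sum_j\mathbb ED_j<11$.

*Step 3: the smallest null.* The first term of (4) satisfies

$$\max_m\frac{\mathbf 1\{N(x_m)\ge1\}}{x_m}\le1+\sum_{i\in\mathcal H^0}\max_m\frac{\mathbf 1\{X_i\le x_m\le1\}}{x_m}. \tag{5}$$

Condition on $P_{-i}$, so that $x_m=x_m(X_i)$ is nonincreasing in $X_i$. Let $u_m=\sup\{z:z\le x_m(z)\}$. If $X_i\le x_m(X_i)$, monotonicity gives $X_i\le u_m\le x_m(X_i)$. Also $u_m\ge\alpha$, since $\{i\}$ satisfies (P) when $X_i\le\alpha$.

The $i$th summand is thus at most $h(X_i)$, where $h(z)=\max_{m:u_m\le1}\mathbf 1\{z\le u_m\}/u_m$. As $h$ is nonincreasing, $\mathbb E[h(X_i)\mid P_{-i}]\le\frac1n\int_0^\infty h$. Sorting the values $u_m\le1$ gives

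$$\int_0^\infty h\le1+\sum_{j\ge2}\Big(1-\frac{u_{(j-1)}}{u_{(j)}}\Big)\le1+L .$$

The last step is the AM–GM inequality: the ratios have product at least $\alpha$, and we pad them with ones to $M$ terms. So (5) has expectation at most $L+2$.

Adding the three steps, $\Gamma\le\alpha\{2+(H_K+22)+(L+2)\}\le\alpha(L+\lambda+30)$. ∎

### A.2 Proof of Theorem 1: the asymptotics

Take any sequence $(\alpha,M)$ with $\alpha\to0$. We may pass to subsequences freely. Note that $L\ge\min\{M,\ell\}/2$.

If $M$ is constant, then $L+\lambda\to M$, and $\Gamma\le M\alpha$ by the layerwise guarantee [1, Theorem 4]. If $M\to\infty$, then $L\to\infty$, so the constant $30$ is negligible. Since also $\Gamma\le1$, only the lower bound remains.

*The design.* Let $G=\lceil\alpha^{-2}\rceil$. Index the hypotheses by $[G]^M$, and let layer $m$ group them by their $m$th coordinate. For positive integers $r_m=O(1/\alpha)$ chosen below, the signals form the box $\prod_m[r_m]$ and have p-value $0$. The nulls are independent uniforms, and $\pi_0\to1$. Let $X_{(1)}<X_{(2)}<\cdots$ be their ordered values. We will use the following fact:

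$$\text{if } v \text{ null groups of layer } m \text{ pass at } \alpha(r_m+v),\text{ then }\mathrm{FDP}_m\ge\frac v{r_m+v}. \tag{6}$$

Indeed, enlarging the $m$th side of the signal box by these $v$ values gives a set satisfying (P).

*The term $L$.* Use $J\le M$ of the layers. Put $\rho=(\alpha\ell^2)^{-1/J}$ and $z_j=\alpha\ell\rho^j$ for $0\le j\le J$, so that $z_J=1/\ell$. For $1\le j\le J$, set $r_j=\lceil z_j/\alpha\rceil-1$.

The density of $X_{(1)}$ is $1-o(1)$, uniformly on $[0,1/\ell]$. Its location is independent of its value, and lies in a null group of layer $j$ with probability at least $1-r_j/G$. If it does, and $X_{(1)}\in(z_{j-1},z_j]$, then (6) gives $\mathrm{FDP}_j\ge(1-o(1))\alpha/z_j$. Hence

$$\mathbb E\big[\max_m\mathrm{FDP}_m\,;\,X_{(1)}\le1/\ell\big]\ge(1-o(1))\,\alpha J(1-1/\rho)\ge(1-o(1))\,\alpha J(1-\alpha^{1/J}). \tag{7}$$

The last step uses $1-e^{-\theta y}\ge\theta(1-e^{-y})$ with $\theta=1-2\log\ell/\ell$.

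If $\lambda/L\to0$, taking $J=M$ finishes the proof. Otherwise we may assume that $\lambda/L$ is bounded away from zero. Since $M\le1/\alpha$ would give $\lambda/L\le2/\ell$, we then have $M>1/\alpha$ eventually. It follows that $L\sim\ell$ and $\lambda\to\infty$. Take $J=\lfloor M/2\rfloor$, so that (7) is still $(1-o(1))\alpha L$.

*The term $\lambda$.* Fix $\epsilon\in(0,1/4)$. A binomial Chernoff bound gives $\mathbb P\{X_{(j)}>(1+\epsilon)j\}\le e^{-c_\epsilon j}$ for small $\alpha$, with $c_\epsilon>0$. We can therefore fix an integer $b\ge2/\epsilon$ such that

$$E=\{X_{(j)}\le(1+\epsilon)j\text{ for all } j\ge b^2\}$$

has probability at least $1-\epsilon$. Define

$$\lambda'=(1-\epsilon)\min\{\lambda,1/\alpha\},\qquad v=\lfloor(b-2)\lambda'\rfloor,\qquad q=\lceil(1+\epsilon)b/\alpha\rceil,$$

and set $r_m=q-v\ge1$ for all $m>J$.

Let $j_0=b^2$ and $j_l=\lceil j_{l-1}b/(b-1)\rceil$. Then

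$$j_l-j_{l-1}\ge\frac{j_l}b,\qquad\frac{j_l}{j_{l-1}}\le1+\frac1{b-1}+\frac1{b^2}\le e^{1/(b-2)}.$$

In particular, $j_v\le b^2e^{\lambda'}\le b^2(1+\log M)$.

Let $T_l$ consist of the nulls with ranks in $(j_{l-1},j_l]$. On $E$, each member of $T_l$ has $X_i\le(1+\epsilon)b|T_l|\le\alpha q|T_l|$. Thus any group containing $T_l$ passes at $\alpha q$.

Say that layer $m>J$ *succeeds* if its group $r_m+l$ contains $T_l$ for each $l=1,\dots,v$. By (6), a successful layer has $\mathrm{FDP}_m\ge v/q$ on $E$.

The locations of the $j_v$ smallest nulls are distributed as independent uniform points of $[G]^M$, conditioned to be distinct and null. The conditioning event has probability at least $1-j_v^2G^{-M}-j_v2^{-M}\to1$. Without conditioning, the layers succeed independently, each with probability at least $G^{-j_v}$. This probability is $M^{-o(1)}$, because

$$\frac{j_v\log G}{\log M}\le\frac{3b^2e^{(1-\epsilon)\lambda}}{e^\lambda-1}\to0 .$$

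So with probability tending to one, some layer $m>J$ succeeds. Since $\mathbb P\{X_{(1)}\le1/\ell\}\to0$,

$$\mathbb E\big[\max_m\mathrm{FDP}_m\,;\,X_{(1)}>1/\ell\big]\ge(1-\epsilon-o(1))\frac vq\ge(1-4\epsilon-o(1))\min\{1,\alpha\lambda\}.$$

Adding (7) and letting $\epsilon\to0$ completes the proof. ∎

### A.3 Proof of Theorem 2

*Part (a).* Put $a=\alpha/\gamma$. Let $v_m$ be the largest $v\ge1$ such that at least $v$ null groups of layer $m$ pass at $av$, or $0$ if there is none. If $v_m\ge1$, then exactly $v_m$ null groups pass at $av_m$. If $\mathrm{FDP}_m\ge\gamma$, then $V_m$ null groups pass at $\alpha R_m\le aV_m$, so $v_m\ge1$.

When $v_m\ge1$ and $i$ lies in a null group $A$ of layer $m$, set $f_{m,i}=av_m\,k(A,av_m)$. Otherwise set $f_{m,i}=0$. Counting witnesses gives

$$\sum_{i\in\mathcal H^0}\frac{\mathbf 1\{X_i\le f_{m,i}\}}{f_{m,i}}=\frac{\mathbf 1\{v_m\ge1\}}a .$$

For each $i$, sort these thresholds as $f_{(1),i}\ge\dots\ge f_{(M),i}$. Each $f_{m,i}$ is nonincreasing in $P$, and hence so is each $f_{(j),i}$.

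Let $Q=|\{m:v_m\ge1\}|$, and note that $f_{(j),i}>0$ implies $Q\ge j$. Summing the last display over $m$ and dividing by $Q$ gives

$$\frac{\mathbf 1\{Q\ge1\}}a\le\sum_{i\in\mathcal H^0}\sum_{j=1}^M\frac1j\cdot\frac{\mathbf 1\{X_i\le f_{(j),i}\}}{f_{(j),i}} .$$

By (2), $\mathbb P\{Q\ge1\}\le aH_M$. Integrating $\min\{1,\alpha H_M/\gamma\}$ over $\gamma\in(0,1]$ bounds the expectation.

*Part (b).* Let $G=\lceil5/\alpha\rceil$ and $d=8G^2$. Let $\Theta$ be the set of sequences of $2G$ distinct elements of $[d]$. For $B\subseteq[d]$, let $\tau_B(\theta)$ be the length of the longest initial segment of $\theta$ contained in $B$.

Draw $\omega$ uniformly from the subsets of $[d]$. For each $\theta$, create $c$ nulls with the common p-value $2^{-\tau_\omega(\theta)}$, where $c$ is a large multiple of $G$.

For $l\le2G$, this p-value is at most $2^{-l}$ exactly when $\theta_1,\dots,\theta_l\in\omega$. That event has probability $2^{-l}$, so the p-value is valid. Conditioning on it makes $\omega$ stochastically larger as $l$ grows. All p-values are nonincreasing in $\omega$, so PRDS holds in the sense of Section 2.2.

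Take one layer for each $B$ of size $d/2$, so that $M\le2^d\le e^{200/\alpha^2}$. For $G\le l<2G$, the fraction of sequences with $\tau_B(\theta)=l$ is

$$\frac{d/2}{d-l}\prod_{i=0}^{l-1}\frac{d/2-i}{d-i}\in[2^{-l-2},2^{-l}].$$

The lower bound uses $\prod_{i<l}(1-2i/d)\ge1-l^2/d\ge1/2$. Since $2^{-l}\le1/G$, layer $B$ can divide the nulls into $G$ groups of equal size $s$, indexed by $l$, so that group $l$ contains all nulls with $\tau_B=l$. Take $c$ large enough that $s\ge MG$.

Now give each layer one extra group. For each pair $(B,l)$, add a null with p-value $1$, called an *anchor*. Place it in group $l$ of layer $B$, and in the extra group of every other layer. Finally, add $s+1-(M-1)G\ge1$ signals with p-value $0$, placed in the extra group of every layer. All groups now have size $s+1$, and PRDS still holds.

With probability at least $1/2$, the set $\omega$ contains some $B$ of size $d/2$. Group $l$ of layer $B$ then has at least $2^{-l-2}Gs$ p-values that are at most $2^{-l}$. Its Simes p-value is therefore at most $4(s+1)/(Gs)\le\alpha$.

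The signals together with the anchors of layer $B$ meet all $G+1$ groups of that layer, and only the extra group of any other layer. This set satisfies (P), so $\mathrm{FDP}_B=G/(G+1)\ge5/6$. ∎

### A.4 Proofs of Lemma 1 and Theorem 3

*Lemma 1.* Let $S=\widehat S(P)$ and $S'=\widehat S(P^i)$, so that $S\subseteq S'$. It suffices to show that $S'$ satisfies the filter's condition under $P$.

Consider a group that meets $S'$. If it does not contain $i$, its condition is the same under $P$ and $P^i$. If it contains $i$, then it meets $S$. Its condition thus holds under $P$ for $S$, and hence for the larger set $S'$. ∎

*Theorem 3.* Let $\widehat S$ be either filter, and let $S\mapsto m(S)$ be any deterministic choice of layer. Write $\widehat m=m(\widehat S)$ and $x=x_{\widehat m}(\widehat S)$. Let $V^\circ$ count the supported groups $A$ of layer $\widehat m$ with $A\cap\widehat S\subseteq\mathcal H^0$. For $i\in\widehat S$, define

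$$f_i(P)=x\cdot k\big(A_{\widehat m}(i)\cap\widehat S,\ x\big).$$

For a group counted by $V^\circ$, the set $A\cap\widehat S$ has $k\ge1$ witnesses. Each is null, lies in $\widehat S$, and has $X_i\le f_i=kx$. Therefore

$$\frac{V^\circ}x\le\sum_{i\in\mathcal H^0\cap\widehat S}\frac{\mathbf 1\{X_i\le f_i(P)\}}{f_i(P)} .$$

Suppose that the $i$th term is nonzero, and set $P_i$ to zero. By Lemma 1, $\widehat S$, $\widehat m$ and $x$ are unchanged. So is the witness count $k$, because $i$ was already counted at every threshold $k'x$ with $k'\ge k$. Thus $f_i(P)=f_i(P^i)$.

The quantity $f_i(P^i)$ depends only on $P_{-i}$. It is always defined and positive, because $\{i\}$ satisfies (C) under $P^i$. By independence,

$$\mathbb E\Big[\frac{V^\circ}x\Big]\le\sum_{i\in\mathcal H^0}\mathbb E\Big[\frac{\mathbf 1\{X_i\le f_i(P^i)\}}{f_i(P^i)}\Big]\le\pi_0 .$$

For (a), let $m(S)$ be the first maximizer of $\mathrm{FDP}_m^+(S)/\alpha_m$. All discovered groups are supported, so $V^\circ/x$ equals this maximum. For (b), let $m(S)$ be the first maximizer of $\mathrm{FDP}_m(S)$, and use $\mathrm{FDP}_{\widehat m}\le\alpha V^\circ/x+U_{\widehat m}$. ∎

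### A.5 Proof of Theorem 4

View the null groups as nodes of a forest. Its roots are the null groups that lie in layer 1 or have a non-null parent. For a node $A$ in layer $m$, let $N_A(u)=|\{i\in A\cap\widehat S:X_i\le u\}|$. Working down from the roots, define

$$c_A=\max\{u\in[0,\bar c_A]:\ u\le x_mN_A(u)\},$$

where $\bar c_A$ is the parent's value of $c$, or $\infty$ for a root. The maximum exists because $N_A$ is bounded and nondecreasing. By induction, every $c_A$ is nonincreasing in $P$. Put

$$\mu(A)=\sum_{B\subseteq A,\ B\text{ in layer } M}\frac{N_B(c_B)}{c_B}.$$

By (2), $\mathbb E\sum_{\text{roots }A}\mu(A)\le\pi_0$. It remains to show that this sum is at least $V_m/x_m$ for every $m$, whenever $\widehat S\ne\varnothing$.

*Step 1.* We claim that

$$\mu(A)\ge N_A(u)/u\qquad\text{for all finite } u>0\text{ with } c_A\le u\le\bar c_A. \tag{8}$$

We first show that $N_A(c_A)/c_A\ge N_A(u)/u$. Only the case $u>c_A$ with $N_A(u)\ge1$ needs an argument. There $A$ is discovered, and maximality of $c_A$ gives $u>x_mN_A(u)\ge x_m$.

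If $m\ge2$, then $N_A(x_m)\ge1$ and $x_m\le\bar c_A$, so $c_A\ge x_m>0$. If $m=1$, then $c_A>0$ because $A$ is supported. In both cases, $N_A(c_A)/c_A\ge1/x_m>N_A(u)/u$.

It now suffices to show that $\mu(A)\ge N_A(c_A)/c_A$. This is immediate in layer $M$, or if $c_A=0$. Otherwise it follows by induction, on summing (8) over the children of $A$ at $u=c_A$. This proves (8). In particular,

$$c_A>0\ \Longrightarrow\ \mu(A)\ge1/x_m\quad\text{for a node } A\text{ in layer } m. \tag{9}$$

*Step 2.* For layer 1, the required bound follows from (9). Fix $m\ge2$. For a node $A$ in a layer $m'\le m$, let $V_m(A)$ count the discovered groups of layer $m$ inside $A$. By assumption, $V_m(A)\le N_A(x_m)$.

We show by downward induction on $m'$ that $\bar c_A\ge x_m$ implies $\mu(A)\ge V_m(A)/x_m$.

- If $c_A\le x_m$, apply (8) at $u=x_m$.
- If $c_A>x_m$ and $m'=m$, apply (9).
- If $c_A>x_m$ and $m'<m$, sum the induction hypothesis over the children.

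Roots have $\bar c_A=\infty$, so summing over the roots in layers $m'\le m$ finishes the proof. ∎

### A.6 Proofs of Proposition 1 and Theorem 5

*Proposition 1.* Let $T$ be the set of signals with $P_i\le t$. Apply the Chernoff bound to $|A\cap T|$ for each non-null group of each non-singleton layer, and to $|T|$ for the singleton layer. With the stated probability, every count is at least $1-\epsilon$ times its mean. Then for every group $A$ meeting $T$,

$$x_m(T)\,|A\cap T|\ge(1-\epsilon)\alpha n_1F(t)\ge nt.$$

So $T$ satisfies (3), and hence (C). ∎

*Theorem 5.* Suppose that $S\supseteq\widehat S^{\rm c}$ and that $A$ meets $\widehat S^{\rm c}$. Then $A\cap S$ passes at $x_m(S)$, so $A$ is not deleted. The inclusion therefore persists. The final set satisfies (C), so it equals $\widehat S^{\rm c}$. Each deletion removes at least one hypothesis, and no group is deleted twice.

For the iterated p-filter, the outputs decrease by monotonicity. Each contains $\widehat S^{\rm c}$, since (C) involves only the p-values inside $\widehat S^{\rm c}$. In a balanced layer, every witness has $P_i\le\alpha_m<1$. At termination all witnesses are therefore rejected, so the output satisfies (C). ∎
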